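\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}_H}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\overline{\E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{ass}{Assumption}

\title{On the Minimax Regret of Dimension-Free\\ Linear Contextual Bandits}
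\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the linear contextual bandit problem, a learner repeatedly chooses one of $K$ feature vectors and receives a noisy reward whose mean is an unknown linear function of that vector. In the original formulation of Abe and Long (1999), the features and the parameter have bounded norm, but the dimension is unrestricted. They showed that the minimax regret over $T$ rounds lies between $K^{1/4}T^{3/4}$ and $K^{1/2}T^{3/4}$, and later algorithms have had the same upper bound. We close this gap. For arbitrary feature sequences fixed in advance, the minimax regret is $\Theta(K^{1/4}T^{3/4})$ for all $2\le K\le T$, with no logarithmic factors, and a polynomial-time algorithm attains it. When the features are chosen adaptively, a second polynomial-time algorithm attains the same rate up to logarithms, and it adapts to the information gain of any kernel. Our starting point is the observation of Whitehouse, Wu and Ramdas that the ridge parameter should grow polynomially with the horizon. We tune it against the number of actions as well, and arrange that only the bias of the estimator pays for exploration. For adaptive features, this requires a new prediction bound in Hilbert spaces.
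\end{abstract}

\section{Introduction}

Many decision problems, such as choosing an advertisement or a news article, ask a learner to pick from a changing menu of alternatives while observing only the outcome of its own choice \citep{abe1999,li2010,lattimore2020}. Since an alternative may never reappear, the learner has to generalize through features. When the features are sparse indicators, embeddings or kernel sections, their dimension can far exceed the number of rounds, and a useful guarantee must be stated in terms of norms.

We study this dimension-free problem, which is the form in which \citet{abe1999} introduced linear contextual bandits. Let $H$ be a separable Hilbert space and let $\theta^\ast\in H$ be unknown. In each round $t\in[T]$, the learner sees a menu $x_{t,1},\dots,x_{t,K}\in\calX\subset H$, picks $a_t\in[K]$, and observes $Y_t:=\ip{\theta^\ast}{X_t}+\xi_t$, where $X_t:=x_{t,a_t}$. Writing $f_t(a):=\ip{\theta^\ast}{x_{t,a}}$, its regret is
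\[
R_T:=\sum_{t=1}^T\Big(\max_{a\in[K]}f_t(a)-f_t(a_t)\Big).
\]
The following assumption is in force throughout. It covers the binary rewards of \citep{abe1999}.

\begin{ass}\label{ass:main}
(a) $\|\theta^\ast\|\le1$, and $\|x\|\le 1$ for all $x\in\calX$. (b) The noise $\xi_t$ is $1$-subGaussian conditioned on the past, the current menu and $a_t$.
\end{ass}

\citet{abe1999} proved an upper bound of $O(K^{1/2}T^{3/4})$ on the expected regret and a lower bound of $\Omega(K^{1/4}T^{3/4})$; see also \citep{abe2003}. Their sampling rule, now called inverse gap weighting, became the basis of the SquareCB reduction of \citet{foster2020}. That reduction again gives $O(K^{1/2}T^{3/4})$, and its authors note that the factor $\sqrt K$ may be suboptimal for particular function classes. The gap is substantial: the upper bound is vacuous once $K\ge\sqrt T$, while the lower bound permits learning for all $K=o(T)$.

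Results that depend on the dimension $d$ do not decide the matter. The rate is $\wt O(\sqrt{dT})$ for menus fixed in advance \citep{auer2002,chu2011}, and \citet{jin2026} recently obtained $\wt O(K^{1/4}\sqrt{dT})$ for adaptive menus with $K\le d$. Both are vacuous for $d\ge T$. (Appendix~\ref{app:related} discusses further related work.) This leaves the question raised by the bounds of Abe and Long: how does the dimension-free minimax regret depend on $K$, and can an efficient algorithm attain it?

\subsection{Contributions}

We show that the lower bound is the truth. Our starting point is the analysis of GP-UCB by \citet{whitehouse2023}, who let the ridge parameter $\rho$ grow polynomially in $T$ so as to balance bias against noise. In our problem the two have different prices. On a fixed design, the noise of a ridge prediction is at most of order $\rho^{-1/2}$ at every action, sampled or not. The squared bias sums to $O(\rho)$, but only along the sampled actions. If the best action is sampled with probability $1/K$, this suggests a regret per round of
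\begin{equation}\label{eq:balance}
\frac1{\sqrt\rho}+\sqrt{\frac{K\rho}{T}},\qquad\text{which equals }\ 2\Big(\frac KT\Big)^{1/4}\ \text{ at }\ \rho=\sqrt{T/K}.
\end{equation}
Earlier analyses merge the two errors into one square loss, so the noise is also multiplied by $\sqrt K$. Turning the heuristic \eqref{eq:balance} into a theorem takes work, because a bandit design depends on past noise and because maximizing $K$ noisy predictions costs a logarithm.

\begin{enumerate}
\item In Section~\ref{sec:bound}, we recover the separation of noise from bias under an arbitrary adaptive design. Theorem~\ref{thm:pred} gives an efficiently computable estimator whose online errors split into a pointwise small part and a square-summable part, with a free parameter that trades one against the other.
\item In Section~\ref{sec:reg}, we prove the regret bounds. Theorem~\ref{thm:obl} shows that the minimax regret for menus fixed in advance is $\Theta(K^{1/4}T^{3/4})$. Theorem~\ref{thm:adapt} gives regret $O(K^{1/4}T^{3/4}\log^{3/2}T)$ in polynomial time for adaptive menus, together with faster rates for smooth kernels.
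\end{enumerate}

In particular, for menus fixed in advance, reaching average regret $\eps$ takes $\Theta(K/\eps^4)$ rounds, where the previous guarantee was $O(K^2/\eps^4)$.

\section{Background and Problem Statement}\label{sec:back}

\paragraph{Notation.} For $x,y\in H$, let $xy^\top$ be the operator $x\ip{y}{\cdot}$. For a positive semidefinite operator $A$, let $\|x\|_A^2:=\ip{x}{Ax}$. We write $z_+:=\max\{z,0\}$. A random variable $Z$ is $\sigma$-subGaussian if $\E e^{uZ}\le e^{u^2\sigma^2/2}$ for all $u\in\R$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\wt O$ hides logarithmic factors. Ties are broken by the smallest index. The learner knows $K\ge2$ and $T\ge2$. Our two efficient algorithms access features only through inner products, so they apply in a reproducing kernel Hilbert space with features $k(\cdot,z)$.

\paragraph{Environments.} An environment is \emph{oblivious} if the menus are arbitrary but fixed in advance, and $\xi_t=\xi_{t,a_t}$, where the vectors $(\xi_{t,a})_{a\in[K]}$ have $1$-subGaussian entries and are independent of each other and of the learner's randomization. An \emph{adaptive} environment is any environment satisfying Assumption~\ref{ass:main}. Its menus may depend on $\theta^\ast$ and on all past actions and rewards. The known lower bound already holds in the oblivious case. We recall its short proof, in our normalization, in Appendix~\ref{app:obl}.

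\begin{fact}[\textbf{Lower bound of \citet{abe1999}}]\label{fact:lower}
Let $2\le K\le T$. For every algorithm there is an oblivious environment with rewards in $\{0,1\}$, in dimension at most $\sqrt{KT}+1$, for which $\E R_T\ge K^{1/4}T^{3/4}/40$.
\end{fact}

\paragraph{Information gain.} Given $\rho\ge1$ and $X_1,X_2,\ldots\in\calX$, put
\[
\Lambda_t:=\rho\,\id+\sum_{s=1}^tX_sX_s^\top,\qquad \sigma_t:=\|X_t\|_{\Lambda_{t-1}^{-1}}\le\rho^{-1/2}.
\]
As in \citep{whitehouse2023}, we keep track of $\rho$ in the maximum information gain,
\[
\gamma_T(\rho):=\sup_{x_1,\dots,x_T\in\calX}\tfrac12\log\det\big(I_T+\rho^{-1}(\ip{x_i}{x_j})_{i,j\le T}\big).
\]
Since $\log\det(I+A)\le\operatorname{tr}A$, we always have $\gamma_T(\rho)\le T/(2\rho)$. For a bounded kernel with uniformly bounded eigenfunctions and eigenvalues $O(n^{-\beta})$, where $\beta>1$, \citet{vakili2021info} show that $\gamma_T(\rho)=\wt O((T/\rho)^{1/\beta})$ for $\rho\le T$.

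\begin{fact}[\textbf{Elliptical potential} \citep{abbasi2011,whitehouse2023}]\label{fact:potential}
If $\rho\ge1$, then $\sum_{t=1}^T\sigma_t^2\le4\gamma_T(\rho)$.
\end{fact}

\paragraph{Martingale concentration.} We use one maximal inequality; see \citep{howard2020} for a proof.

\begin{fact}[\textbf{Ville's inequality}]\label{fact:ville}
If $(M_t)$ is a nonnegative supermartingale with initial value $1$, then $\P(\sup_tM_t\ge u)\le1/u$ for every $u>0$.
\end{fact}

\section{A Prediction Bound for Adaptive Designs in Hilbert Spaces}\label{sec:bound}

In this section, $(X_t)$ is any $\calX$-valued sequence that is predictable with respect to a filtration $(\calF_t)$. We observe $Y_t=\ip{\theta^\ast}{X_t}+\xi_t$, where $\xi_t$ is $\calF_t$-measurable and $1$-subGaussian given $\calF_{t-1}$.

An adversary can align $X_s$ with the noise of earlier rounds, but not with the noise of later ones. We therefore estimate $\ip{\theta^\ast}{X_s}$ in hindsight, from the observations that follow round $s$. Fix $1\le\lambda\le\rho$ and $\delta\in(0,1)$, and let $\iota:=\log(4T/\delta)$. For each $s$, start from $r_{s,s}:=X_s$, and for $t>s$ set
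\begin{equation}\label{eq:weights}
\alpha_{s,t}:=\lambda\ip{r_{s,t-1}}{\Lambda_{t-1}^{-1}X_t},\qquad r_{s,t}:=r_{s,t-1}-\alpha_{s,t}X_t .
\end{equation}
Thus $X_s=\sum_{i=s+1}^t\alpha_{s,i}X_i+r_{s,t}$, and the weights are predictable. Weights of this type were introduced by \citet{deshpande2018} to debias least squares. We use them to form the nested closed convex sets
\[
\calC_t:=\Big\{\theta\in H:\ \Big|\sum_{i=s+1}^{n}\alpha_{s,i}\big(Y_i-\ip{\theta}{X_i}\big)\Big|\le\sigma_s\sqrt{2\lambda\iota}\ \text{ for all }1\le s<n\le t\Big\},
\]
and we run ridge regression inside them:
\begin{equation}\label{eq:est}
\theta_t:=\operatorname*{arg\,min}_{\theta\in\calC_t}L_t(\theta),\qquad L_t(\theta):=\rho\|\theta\|^2+\sum_{i=1}^t\big(Y_i-\ip{\theta}{X_i}\big)^2 .
\end{equation}
Here $\theta_0=0$, and we set $\theta_t:=0$ if $\calC_t$ is empty. The minimizer lies in the span of $X_1,\dots,X_t$. Hence \eqref{eq:est} is a convex quadratic program with $t$ variables and at most $t^2$ linear constraints.

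\begin{theorem}[\textbf{Separating noise from bias}]\label{thm:pred}
Let $J:=\lceil\log_2T\rceil$ and $\kappa:=2(J+1)\sqrt{2\lambda\iota}$. With probability at least $1-\delta$,
\[
\sum_{t=1}^T\Big(\big|\ip{\theta_{t-1}-\theta^\ast}{X_t}\big|-\kappa\sigma_t\Big)_+^2\le\frac{(J+2)^2\big(2\rho+8\gamma_T(\rho)+8\iota\big)}{\lambda}.
\]
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:pred}]
If $u$ is the difference of two points of $\calC_t$ and $s\le t$, the constraints give $|\ip{u}{X_s}|\le2\sigma_s\sqrt{2\lambda\iota}+|\ip{u}{r_{s,t}}|$. The residuals are jointly small, in the sense that $\sum_{s\le t}r_{s,t}r_{s,t}^\top\preceq\Lambda_t/\lambda$. This gives the desired split on past inputs. To transfer it to the prediction made at time $s$, we write $\theta_{s-1}-\theta^\ast$ as a telescoping sum of \emph{future} increments of the estimator, one for each dyadic scale. The squared increments at each scale sum to $O(\rho+\gamma_T(\rho)+\iota)$. We prove this last claim by the method of mixtures, which we extend to $H$ by the truncation argument of \citep{whitehouse2023}. The full proof is in Appendix~\ref{app:pred}.
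\end{proof}

To compare with existing bounds, choose $\rho\asymp\gamma_T(\rho)$ as in \citep{whitehouse2023}, and ignore logarithms. Theorem~\ref{thm:pred} then says that intervals of width $\sqrt\lambda\,\sigma_t$ have total squared violation $\rho/\lambda$. At $\lambda=1$, this is the usual square-loss guarantee of online ridge regression. At $\lambda=\rho$, the width is that of the self-normalized confidence ellipsoid \citep{abbasi2011,abbasi2013,whitehouse2023}. Substantially narrower intervals cannot in general be valid in every round \citep{lattimore2023,hu2026}. The theorem limits how badly they fail in aggregate, and we will use it at the intermediate value $\lambda=\sqrt K$.

\section{An Optimal Regret Bound for $K$ Actions}\label{sec:reg}

We first treat oblivious environments, where we can avoid all logarithmic factors. By duplicating actions, we may assume that $K=2^m$. We may also assume that $K\le T$, since $R_T\le2T$. Put $\eps:=(K/T)^{1/4}$ and $L:=\lfloor\log_2(1/\eps)\rfloor$.

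Algorithm~\ref{alg:obl} passes each menu through levels $\ell=L,\dots,0$, where level $\ell$ works to accuracy $2^\ell\eps$. A level selects a champion by a knockout tournament and then discards the actions that look much worse than the champion. Every stage has its own ridge regression, trained on its own rounds. For $0\le\ell\le L$ and $0\le j\le m$, the parameters are
\begin{equation}\label{eq:params}
\rho_{\ell,j}:=\frac{2^{j/5}}{4^{\ell}\eps^2},\qquad q_{\ell,j}:=\frac{2^{2j/5-3\ell/2}}{10K},\qquad\tau_\ell:=4\sqrt\ell\,2^\ell\eps .
\end{equation}
Note that $\rho_{\ell,j}\ge1$, and that $\rho_{0,0}=\sqrt{T/K}$ is the value from \eqref{eq:balance}. Regressor $(\ell,j)$ owns $2^{1-j}K$ \emph{slots}, which are fixed subintervals of $[0,1]$ of length $q_{\ell,j}$. We take all slots to be disjoint. This is possible because their total length is at most $\frac15(1-2^{-3/2})^{-1}(1-2^{-3/5})^{-1}<1$.

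\begin{algorithm}[t]
\caption{Ridge Tournaments}\label{alg:obl}
\begin{algorithmic}
\Require Horizon $T$ and number of actions $K=2^m$. Every regressor starts with no data.
\For{$t=1,\dots,T$}
\State Let $\wh f_{\ell,j}(a)$ be the prediction at $x_{t,a}$ of ridge regressor $(\ell,j)$, with parameter $\rho_{\ell,j}$
\State Set $\calA_L:=[K]$
\For{$\ell=L,\dots,0$}
\State Set $\calB_{\ell,0}:=\calB_{\ell,1}:=\calA_\ell$
\For{$j=1,\dots,m$}
\State Split $[K]$ into consecutive blocks of length $2^j$
\State Form $\calB_{\ell,j+1}$ by keeping, in each block, the member of $\calB_{\ell,j}$ (if any) maximizing $\wh f_{\ell,j}$
\EndFor
\State Let $c_\ell$ be the only member of $\calB_{\ell,m+1}$
\State If $\ell\ge1$, set $\calA_{\ell-1}:=\{a\in\calA_\ell:\wh f_{\ell,0}(a)\ge\wh f_{\ell,0}(c_\ell)-\tau_\ell\}$
\EndFor
\State Draw $U_t$ uniformly from $[0,1]$
\If{$U_t$ lies in the $i$th slot of some regressor $(\ell,j)$ and $i\le|\calB_{\ell,j}|$}
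\State Play the $i$th member of $\calB_{\ell,j}$ and give $(X_t,Y_t)$ to regressor $(\ell,j)$ only
\Else
\State Play $c_0$ and discard the observation
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:obl}
In every oblivious environment, Algorithm~\ref{alg:obl} satisfies $\E R_T\le CK^{1/4}T^{3/4}$. Consequently, for all $2\le K\le T$, the minimax expected regret over oblivious environments of unrestricted dimension is $\Theta(K^{1/4}T^{3/4})$.
\end{theorem}

Splitting the data gives no independence when the menus react to past rewards. For that case we use Algorithm~\ref{alg:adapt}, which applies inverse gap weighting to the upper ends of the intervals from Theorem~\ref{thm:pred}.

\begin{algorithm}[t]
\caption{Inverse Gap Weighting with Hindsight Constraints}\label{alg:adapt}
\begin{algorithmic}
\Require Horizon $T$, number of actions $K$, and ridge parameter $\rho\ge\sqrt K$.
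\State Set $\lambda:=\sqrt K$ and $\delta:=1/T$, take $\iota,\kappa$ from Section~\ref{sec:bound}, and set $\mu:=K^{3/4}\sqrt{T/\rho}\;\iota^{-3/2}$
\For{$t=1,\dots,T$}
\State Compute $\theta_{t-1}$ by \eqref{eq:est}
\State Let $\wt f_t(a)$ be $\ip{\theta_{t-1}}{x_{t,a}}+\kappa\|x_{t,a}\|_{\Lambda_{t-1}^{-1}}$ clipped to $[-1,1]$, and let $\wt a_t$ maximize $\wt f_t$
\State Set $p_t(a):=\big(K+\mu(\wt f_t(\wt a_t)-\wt f_t(a))\big)^{-1}$ for $a\ne\wt a_t$, and put the remaining mass on $\wt a_t$
\State Play $a_t\sim p_t$ and observe $Y_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adapt}
Suppose that $\rho\ge\max\{\sqrt K,\gamma_T(\rho)\}$. In every adaptive environment, Algorithm~\ref{alg:adapt} satisfies
\[
\E R_T\le CK^{1/4}\sqrt{\rho T}\,\log^{3/2}T .
\]
If $K\le T$, then $\rho=\sqrt T$ is always admissible, and it gives $\E R_T\le CK^{1/4}T^{3/4}\log^{3/2}T$.
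\end{theorem}

The condition $\rho\ge\gamma_T(\rho)$ is the balance used in \citep{whitehouse2023}. Solving it for smoother kernels gives the following.

\begin{corollary}\label{cor:kernel}
Suppose that $\gamma_T(\rho)=\wt O((T/\rho)^{1/\beta})$ for $1\le\rho\le T$ and some $\beta\ge1$, and that $K\le T^{2/(1+\beta)}$. Then some $\rho=\wt O(T^{1/(1+\beta)})$ is admissible, and it gives $\E R_T=\wt O\big(K^{1/4}T^{\frac{2+\beta}{2+2\beta}}\big)$.
\end{corollary}

For the same kernels, SquareCB with a tuned kernel ridge forecaster gives $\wt O\big(K^{1/2}T^{\frac{2+\beta}{2+2\beta}}\big)$, and the analysis of GP-UCB in \citep{whitehouse2023} gives $\wt O\big(T^{\frac{3+\beta}{2+2\beta}}\big)$. Corollary~\ref{cor:kernel} improves polynomially on both when $K=T^c$ with $0<c<2/(1+\beta)$. We do not claim that it is optimal for each individual kernel.

If computation is ignored and rewards are bounded, exponential weights with a Gaussian prior of precision $\rho$ reduces the logarithmic loss in adaptive environments. The argument combines standard tools \citep{auer2002exp,langford2002}, although we have not seen it applied to this problem.

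\begin{prop}\label{prop:exp}
There is an (inefficient) algorithm with $\E R_T\le2(2K\log K)^{1/4}T^{3/4}$ in every adaptive environment with rewards in $[0,1]$.
\end{prop}

We end the section with sketches of the two main proofs. Complete proofs are in Appendices~\ref{app:obl} and~\ref{app:adapt}.

\begin{proof}[Proof Sketch for Theorem~\ref{thm:obl}]
The design of each regressor is independent of its own noise, so the two terms of \eqref{eq:balance} can be bounded separately. At each stage of a tournament, only the match of the best remaining action matters, so no union bound over $K$ actions is needed. Later stages have fewer entrants. They can therefore afford both a larger ridge parameter and more samples per entrant, and their errors decay geometrically in $j$. Coarse levels are explored rarely, and they remove the actions that would be expensive to explore at fine levels. Their contribution decays geometrically in $\ell$.
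\end{proof}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:adapt}]
The widths $\kappa\sigma_t$ are paid only at the played actions, and they sum to $\wt O(\sqrt{\lambda\rho T})$. Inverse gap weighting converts the total squared violation $\wt O(\rho/\lambda)$ into regret $\wt O(\sqrt{KT\rho/\lambda})$. The two terms agree at $\lambda=\sqrt K$.
\end{proof}

\section{Conclusion}

We have determined the dependence on the number of actions in the problem of Abe and Long. The minimax regret is $\Theta(K^{1/4}T^{3/4})$ in oblivious environments, and the same rate holds up to logarithms in adaptive ones. Both bounds are attained in polynomial time. Both come from regularizing at a polynomial scale and accounting separately for the bias and the noise that result.

Some questions remain. In adaptive environments with bounded rewards, our upper and lower bounds differ by a factor of $(\log K)^{1/4}$, and we do not know whether it is needed. Algorithm~\ref{alg:adapt} solves a quadratic program in each round, so it is much slower than the gradient method of \citep{abe1999}. Finally, our regret bounds hold in expectation, and they assume that the reward model is exactly linear.

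\appendix

\section{Related Work}\label{app:related}

The dimension-free problem, inverse gap weighting and the lower bound that we match all come from \citet{abe1999} and \citet{abe2003}. \citet{foster2020} turned the sampling rule into a general reduction to online square-loss regression, and observed that the $K^{1/2}T^{3/4}$ bound extends to kernels. They also showed that a reduction which works for every square-loss oracle must lose $\sqrt K$ up to logarithms. We avoid this loss by asking more of the regressor. Our Lemma~\ref{lem:igw} is their per-round inequality with a bonus term added.

For oblivious menus, \citet{auer2002} introduced the device of training separate estimators on disjoint sets of rounds. It was developed further by \citet{chu2011} and, for kernels, by \citet{valko2013}. Those algorithms absorb the bias into a confidence width of order $\sqrt\rho\,\sigma_t$. In unrestricted dimension this width can remain of constant order in every round, whatever the value of $\rho$. Algorithm~\ref{alg:obl} borrows their data splitting but controls the bias by random exploration. Its use of geometrically increasing accuracy to remove $\log K$ follows noisy knockout tournaments \citep{feige1994} and median elimination \citep{evendar2006}.

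For adaptive menus, the closest work is that of \citet{jin2026}, who proves an upper bound of $\wt O(K^{1/4}\sqrt{dT})$ for $2\le K\le d$, and a matching lower bound when $T\ge d^2$. Theorem~\ref{thm:adapt} has the same form, with the dimension replaced by the balanced ridge parameter. The replacement matters here: already in the dimension $d\approx\sqrt{KT}$ of Fact~\ref{fact:lower}, the finite-dimensional bound equals $K^{1/2}T^{3/4}$. The kernel lower bound of \citet{ma2026} does not conflict with Corollary~\ref{cor:kernel}, because it does not limit the number of available actions.

The method of mixtures for self-normalized processes was developed in \citep{delapena2004,abbasi2011} and extended to Hilbert spaces by \citet{abbasi2013}. From \citet{whitehouse2023} we take both the choice of a polynomially large ridge parameter and the truncation argument used in Lemma~\ref{lem:mix}. \citet{vakili2021open} asked whether narrower intervals are valid under adaptive designs, and \citet{lattimore2023} and \citet{hu2026} proved lower bounds for that question. The recursion \eqref{eq:weights} is a preconditioned form of the decorrelation scheme of \citet{deshpande2018}. The dyadic decomposition in the proof of Theorem~\ref{thm:pred} is in the style of the Rademacher--Menshov inequality.

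\section{Technical Lemmas for Theorem~\ref{thm:pred}}\label{app:pred}

We start with two deterministic properties of the recursion \eqref{eq:weights}. Both rely on $\lambda\sigma_t^2\le\lambda/\rho\le1$.

\begin{lemma}\label{lem:weights}
For all $s,t\in[T]$, we have
\[
\text{(a)}\quad\sum_{i=s+1}^T\alpha_{s,i}^2\le\lambda\sigma_s^2,\qquad\qquad\text{(b)}\quad\sum_{i=1}^tr_{i,t}r_{i,t}^\top\preceq\frac{\Lambda_t}{\lambda}.
\]
\end{lemma}

\begin{proof}
For $i>s$, use $\Lambda_i\succeq\Lambda_{i-1}$ and expand the square:
\[
\|r_{s,i}\|_{\Lambda_i^{-1}}^2\le\|r_{s,i}\|_{\Lambda_{i-1}^{-1}}^2=\|r_{s,i-1}\|_{\Lambda_{i-1}^{-1}}^2-\frac{2\alpha_{s,i}^2}{\lambda}+\alpha_{s,i}^2\sigma_i^2\le\|r_{s,i-1}\|_{\Lambda_{i-1}^{-1}}^2-\frac{\alpha_{s,i}^2}{\lambda}.
\]
Summing over $i$ and using $\|r_{s,s}\|_{\Lambda_s^{-1}}\le\sigma_s$ proves (a).

For (b), call the sum $A_t$, with $A_0=0$. Let $P_t:=\id-\lambda X_tX_t^\top\Lambda_{t-1}^{-1}$. Then $r_{i,t}=P_tr_{i,t-1}$ for $i<t$, so $A_t=P_tA_{t-1}P_t^\top+X_tX_t^\top$. If $A_{t-1}\preceq\Lambda_{t-1}/\lambda$, then
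\[
A_t\preceq\frac{P_t\Lambda_{t-1}P_t^\top}{\lambda}+X_tX_t^\top=\frac{\Lambda_{t-1}}{\lambda}-(1-\lambda\sigma_t^2)X_tX_t^\top\preceq\frac{\Lambda_t}{\lambda}.
\]
The claim follows by induction.
\end{proof}

Part (a) implies that the constraints are unlikely to exclude the true parameter.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta/2$, we have $\theta^\ast\in\calC_T$.
\end{lemma}

\begin{proof}
Fix $s$. On the event $\sigma_s=0$, all $\alpha_{s,i}$ vanish and the constraints indexed by $s$ hold. Let $z:=\sqrt{2\iota/\lambda}/\sigma_s$ if $\sigma_s>0$, and $z:=0$ otherwise. Since $z$ is $\calF_s$-measurable and $\alpha_{s,i}$ is $\calF_{i-1}$-measurable, the two processes
\[
\exp\Big(\pm z\sum_{i=s+1}^n\alpha_{s,i}\xi_i-\frac{z^2}2\sum_{i=s+1}^n\alpha_{s,i}^2\Big),\qquad s\le n\le T,
\]
are nonnegative supermartingales starting at $1$. Suppose that $|\sum_{i=s+1}^n\alpha_{s,i}\xi_i|>\sigma_s\sqrt{2\lambda\iota}$ for some $n$. By Lemma~\ref{lem:weights}(a), one of the two exponents then exceeds $2\iota-\iota=\iota$. By Fact~\ref{fact:ville}, this has probability at most $2e^{-\iota}=\delta/(2T)$. A union bound over $s$ completes the proof.
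\end{proof}

Next we bound the movement of the estimator along a deterministic grid $0=t_0<t_1<\dots<t_k=T$. For the following two lemmas, write
\[
v_i:=\theta_{t_i}-\theta^\ast,\qquad S_i:=\sum_{t_{i-1}<t\le t_i}\xi_tX_t,\qquad D_i:=\Lambda_{t_i}-\Lambda_{t_{i-1}},
\]
and
\[
Z_i:=\sup_{z\in H}\Big\{\ip{S_i}{z}-\tfrac12\|z\|_{D_i}^2-\tfrac12\big\|z-\tfrac12v_{i-1}\big\|_{\Lambda_{t_{i-1}}}^2\Big\}.
\]
It is essential that the next bound does not depend on the number of grid points.

\begin{lemma}\label{lem:mix}
We have $\E\exp\big(\sum_{i=1}^kZ_i\big)\le e^{\gamma_T(\rho)}$.
\end{lemma}

\begin{proof}
Let $H_N$ be the span of the first $N$ vectors of a fixed orthonormal basis of $H$, and let $d_i$ be the determinant of the compression of $\Lambda_{t_i}$ to $H_N$. For $h\in H$, let $F_i(h)$ be the expression defining $Z_i$, evaluated at $z=\frac12v_{i-1}+h$. Put $Z_i^{(N)}:=\max_{h\in H_N}F_i(h)$. On $H_N$, the function $F_i$ is a concave quadratic whose Hessian is minus the compression of $\Lambda_{t_i}$. Therefore
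\[
\int_{H_N}e^{F_i(h)}\,dh=(2\pi)^{N/2}d_i^{-1/2}\exp\big(Z_i^{(N)}\big).
\]
For each fixed $h$, the vector $z=\frac12v_{i-1}+h$ is $\calF_{t_{i-1}}$-measurable. The subGaussian condition then gives $\E[\exp(\ip{S_i}{z}-\frac12\|z\|_{D_i}^2)\mid\calF_{t_{i-1}}]\le1$. By Tonelli's theorem, the conditional expectation of the integral is at most $(2\pi)^{N/2}d_{i-1}^{-1/2}$. In other words,
\[
\E\Big[\exp\big(Z_i^{(N)}\big)\sqrt{d_{i-1}/d_i}\ \Big|\ \calF_{t_{i-1}}\Big]\le1 .
\]
The tower rule now yields $\E[\exp(\sum_iZ_i^{(N)})\sqrt{d_0/d_k}]\le1$.

We have $d_k/d_0=\det(I_T+\rho^{-1}G_N)$, where $G_N$ is the Gram matrix of the projections of $X_1,\dots,X_T$ onto $H_N$. This matrix is dominated by the Gram matrix of $X_1,\dots,X_T$, so $\sqrt{d_k/d_0}\le e^{\gamma_T(\rho)}$. Hence $\E\exp(\sum_iZ_i^{(N)})\le e^{\gamma_T(\rho)}$. Since $F_i$ is continuous and $\bigcup_NH_N$ is dense, $Z_i^{(N)}$ increases to $Z_i$ as $N$ increases to $\dim H$. Monotone convergence completes the proof.
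\end{proof}

\begin{lemma}\label{lem:move}
If $\theta^\ast\in\calC_T$, then
\[
\sum_{i=1}^k\|\theta_{t_i}-\theta_{t_{i-1}}\|_{\Lambda_{t_{i-1}}}^2+\|\theta_T-\theta^\ast\|_{\Lambda_T}^2\le2\rho+8\sum_{i=1}^kZ_i .
\]
\end{lemma}

\begin{proof}
All the sets $\calC_t$ are nonempty. The function $L_t$ is quadratic with Hessian $2\Lambda_t$, so first-order optimality gives
\begin{equation}\label{eq:pyth}
L_t(\theta)\ge L_t(\theta_t)+\|\theta-\theta_t\|_{\Lambda_t}^2\qquad\text{for all }\theta\in\calC_t .
\end{equation}
Let $\Delta_i:=L_{t_i}(\theta_{t_i})-L_{t_i}(\theta^\ast)$ and $w_i:=\|v_i-v_{i-1}\|_{\Lambda_{t_{i-1}}}^2$. Expand the losses of the $i$th block, and apply \eqref{eq:pyth} at time $t_{i-1}$ to $\theta_{t_i}\in\calC_{t_i}\subset\calC_{t_{i-1}}$. This gives
\begin{align*}
\Delta_i&=L_{t_{i-1}}(\theta_{t_i})-L_{t_{i-1}}(\theta^\ast)+\|v_i\|_{D_i}^2-2\ip{S_i}{v_i}\\
&\ge\Delta_{i-1}+w_i+\|v_i\|_{D_i}^2-2\ip{S_i}{v_i}.
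\end{align*}
Taking $z=v_i/2$ in the definition of $Z_i$ shows that $4Z_i\ge2\ip{S_i}{v_i}-\frac12\|v_i\|_{D_i}^2-\frac12w_i$. Hence $\Delta_i\ge\Delta_{i-1}+\frac12w_i-4Z_i$. Finally, $\Delta_0=-\rho\|\theta^\ast\|^2\ge-\rho$, and $\Delta_k\le-\|v_k\|_{\Lambda_T}^2$ by \eqref{eq:pyth}. Summing over $i$ gives $\frac12\sum_iw_i+\|v_k\|_{\Lambda_T}^2\le\rho+4\sum_iZ_i$, which implies the claim.
\end{proof}

We can now combine these lemmas across scales.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pred}}]
For $0\le j<J$, let grid $j$ consist of $T$ and the multiples of $2^j$ in $[0,T]$. By Lemma~\ref{lem:mix} and Markov's inequality, each grid satisfies $\sum_iZ_i\le\gamma_T(\rho)+\iota$ except with probability $\delta/(4T)$. Combining this with Lemma~\ref{lem:cover}, the following holds with probability at least $1-\delta$: we have $\theta^\ast\in\calC_T$, and for all $J$ grids the left side of Lemma~\ref{lem:move} is at most
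\[
W:=2\rho+8\gamma_T(\rho)+8\iota .
\]
We work on this event. If $\theta,\theta'\in\calC_t$ and $s\le t$, then the identity $X_s-r_{s,t}=\sum_{i=s+1}^t\alpha_{s,i}X_i$ and the definition of $\calC_t$ give
\begin{equation}\label{eq:diam}
|\ip{\theta-\theta'}{X_s}|\le2\sigma_s\sqrt{2\lambda\iota}+|\ip{\theta-\theta'}{r_{s,t}}| .
\end{equation}
For $s\in[T]$ and $0\le j\le J$, let $s_j:=\min\{T,2^j\lceil s/2^j\rceil\}$. Then $s=s_0\le s_1\le\dots\le s_J=T$, and
\[
\theta_{s-1}-\theta^\ast=(\theta_{s-1}-\theta_s)+\sum_{j=0}^{J-1}(\theta_{s_j}-\theta_{s_{j+1}})+(\theta_T-\theta^\ast).
\]
Apply \eqref{eq:diam} with $t=s_j$ to the $j$th term of the sum, and with $t=T$ to the last term. We obtain
\begin{equation}\label{eq:chain}
|\ip{\theta_{s-1}-\theta^\ast}{X_s}|\le\kappa\sigma_s+\sum_{j=-1}^{J}|b_{j}(s)|,
\end{equation}
where
\begin{gather*}
b_{-1}(s):=\ip{\theta_{s-1}-\theta_s}{X_s},\qquad b_J(s):=\ip{\theta_T-\theta^\ast}{r_{s,T}},\\
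b_j(s):=\ip{\theta_{s_j}-\theta_{s_{j+1}}}{r_{s,s_j}}\quad\text{for }0\le j<J .
\end{gather*}
We claim that $\sum_sb_j(s)^2\le W/\lambda$ for every $j$.

For $j=-1$, Cauchy--Schwarz gives $b_{-1}(s)^2\le\sigma_s^2\|\theta_s-\theta_{s-1}\|_{\Lambda_{s-1}}^2$. Since $\sigma_s^2\le1/\lambda$, the claim follows from the bound for grid $0$.

For $j=J$, Lemma~\ref{lem:weights}(b) gives $\sum_sb_J(s)^2\le\|\theta_T-\theta^\ast\|_{\Lambda_T}^2/\lambda\le W/\lambda$.

For $0\le j<J$, group the times $s$ by the value $t=s_j$, which is a point of grid $j$. If $t=T$, then $b_j(s)=0$. Otherwise $s_{j+1}$ is either $t$ or the next point $t^+$ of grid $j$. Lemma~\ref{lem:weights}(b) then gives
\[
\sum_{s:\,s_j=t}b_j(s)^2\le\sum_{s\le t}\ip{\theta_{t^+}-\theta_t}{r_{s,t}}^2\le\frac{\|\theta_{t^+}-\theta_t\|_{\Lambda_t}^2}{\lambda}.
\]
Summing over $t$ proves the claim.

By the triangle inequality in $\R^T$, the vector $(\sum_j|b_j(s)|)_{s\le T}$ has Euclidean norm at most $(J+2)\sqrt{W/\lambda}$. Together with \eqref{eq:chain}, this proves the theorem.
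\end{proof}

\section{Technical Lemmas for Theorem~\ref{thm:obl}}\label{app:obl}

In this appendix we suppress the round index, and write $\avg Z:=\frac1T\sum_{t=1}^T\E Z_t$ for a quantity $Z$ defined in every round. The sets in Algorithm~\ref{alg:obl} are nonempty, because $c_\ell\in\calA_{\ell-1}$. For $1\le j\le m$, the set $\calB_{\ell,j}$ has at most one member in each block of length $2^{j-1}$. Hence every match has at most two participants, and $|\calB_{\ell,j}|\le2^{1-j}K$ for $0\le j\le m$. It follows that, given the past, each member of $\calB_{\ell,j}$ is played on behalf of regressor $(\ell,j)$ with probability exactly $q_{\ell,j}$.

Let $I$ be the set of past rounds given to regressor $(\ell,j)$, and let $\Lambda:=\rho_{\ell,j}\id+\sum_{s\in I}X_sX_s^\top$. The prediction of this regressor is $\wh f_{\ell,j}(a)=\ip{x_a}{\Lambda^{-1}\sum_{s\in I}Y_sX_s}$. For every $a\in[K]$, its error splits as $\wh f_{\ell,j}(a)-f(a)=b_{\ell,j}(a)+n_{\ell,j}(a)$, where
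\[
b_{\ell,j}(a):=-\rho_{\ell,j}\ip{x_a}{\Lambda^{-1}\theta^\ast},\qquad n_{\ell,j}(a):=\sum_{s\in I}\ip{x_a}{\Lambda^{-1}X_s}\xi_s .
\]
The first two lemmas control the bias and the noise in turn.

\begin{lemma}\label{lem:bias}
Let $\bar b_{\ell,j}:=\max_{a\in\calB_{\ell,j}}|b_{\ell,j}(a)|$. Then $\avg\,\bar b_{\ell,j}\le5\eps\,2^{-\ell/4-j/10}$.
\end{lemma}

\begin{proof}
We drop the indices $\ell,j$. Suppose that the regressor receives the input $x_a$. By the Sherman--Morrison formula, the quantity $\rho^2\|\theta^\ast\|_{\Lambda^{-1}}^2$ then decreases by
\[
\frac{b(a)^2}{1+\|x_a\|_{\Lambda^{-1}}^2}\ge\frac{b(a)^2}{2}.
\]
This quantity is nonnegative and is initially at most $\rho$. Both $b$ and $\calB$ are determined before $U_t$ is drawn. Taking expectations and summing over rounds gives $Tq\,\avg\sum_{a\in\calB}b(a)^2\le2\rho$. By Jensen's inequality, \eqref{eq:params} and $K/T=\eps^4$,
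\[
(\avg\,\bar b)^2\le\frac{2\rho}{qT}=20\eps^2\,2^{-\ell/2-j/5}.\qedhere
\]
\end{proof}

Order the regressors as they are consulted:
\[
(L,1),\dots,(L,m),(L,0),\ (L-1,1),\dots,(L-1,m),(L-1,0),\ \dots,\ (0,0).
\]
Let $\calG_{\ell,j}$ be the $\sigma$-algebra generated by $U_1,\dots,U_T$ and by the noise vectors of all rounds $t\le T$ in which $U_t$ lies in a slot of a regressor preceding $(\ell,j)$.

\begin{lemma}\label{lem:noise}
In every round, $\calB_{\ell,j}$ is $\calG_{\ell,j}$-measurable and $c_\ell$ is $\calG_{\ell,0}$-measurable. For every $\calG_{\ell,j}$-measurable action $a$, the variable $n_{\ell,j}(a)$ is subGaussian with parameter $\rho_{\ell,j}^{-1/2}=\eps\,2^{\ell-j/10}$.
\end{lemma}

\begin{proof}
We use induction along the ordering. Suppose that the predictions of all regressors preceding $(\ell,j)$, in all rounds, are $\calG_{\ell,j}$-measurable. These predictions determine $\calB_{\ell,j}$ in every round, and they also determine $c_\ell$ when $j=0$. The menus are deterministic. Hence the rounds given to $(\ell,j)$, the actions played in them and the corresponding inputs are all $\calG_{\ell,j}$-measurable. The predictions of $(\ell,j)$ depend in addition only on the noise in those rounds, so they are measurable for the next $\sigma$-algebra in the ordering. This completes the induction.

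The slots are disjoint, and the noise vectors are independent of each other and of $U_1,\dots,U_T$. Conditionally on $\calG_{\ell,j}$, the variables $(\xi_s)_{s\in I}$ are therefore independent and $1$-subGaussian. Their coefficients in $n_{\ell,j}(a)$ are $\calG_{\ell,j}$-measurable, and they satisfy
\[
\sum_{s\in I}\ip{x_a}{\Lambda^{-1}X_s}^2\le\|x_a\|_{\Lambda^{-1}}^2\le1/\rho_{\ell,j}.\qedhere
\]
\end{proof}

Let $M_\ell:=\max_{a\in\calA_\ell}f(a)$, so that $M_L$ is the optimal mean reward of the round and $M_0\le\dots\le M_L$. We next show that each champion is accurate at the scale of its level, and that all the eliminations together lose only $O(\eps)$.

\begin{lemma}\label{lem:champ}
We have (a) $\avg[M_\ell-f(c_\ell)]\le C2^\ell\eps$ for $0\le\ell\le L$, and (b) $\avg[M_L-M_0]\le C\eps$.
\end{lemma}

\begin{proof}
For (a), fix $1\le j\le m$. Let $a$ maximize $f$ over $\calB_{\ell,j}$. Let $a'$ be its opponent, with $a':=a$ if it has none. Both actions are $\calG_{\ell,j}$-measurable. Either $a$ survives, or $a'$ survives and $\wh f_{\ell,j}(a')\ge\wh f_{\ell,j}(a)$. In both cases,
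\[
\max_{\calB_{\ell,j}}f-\max_{\calB_{\ell,j+1}}f\le2\bar b_{\ell,j}+|n_{\ell,j}(a)|+|n_{\ell,j}(a')| .
\]
By Lemmas~\ref{lem:bias} and~\ref{lem:noise}, the right side has $\avg$ at most $12\eps\,2^{\ell-j/10}$. Summing over $j$ proves (a).

For (b), fix $\ell\ge1$ and let $a$ maximize $f$ over $\calA_\ell$. If $a\in\calA_{\ell-1}$, then $M_{\ell-1}=M_\ell$. Otherwise $\wh f_{\ell,0}(a)<\wh f_{\ell,0}(c_\ell)-\tau_\ell$, while $M_{\ell-1}\ge f(c_\ell)$. In both cases,
\[
M_\ell-M_{\ell-1}\le2\bar b_{\ell,0}+\big(|n_{\ell,0}(a)|-\tau_\ell/2\big)_++\big(|n_{\ell,0}(c_\ell)|-\tau_\ell/2\big)_+ .
\]
For a $\sigma$-subGaussian variable $Z$ and $u\ge0$, we have
\[
\E(|Z|-u\sigma)_+\le2\sigma\int_u^\infty e^{-z^2/2}\,dz\le3\sigma e^{-u^2/2}.
\]
By Lemma~\ref{lem:noise}, this applies to both noise terms with $\sigma=2^\ell\eps$ and $u=2\sqrt\ell$. Hence $\avg[M_\ell-M_{\ell-1}]\le10\eps\,2^{-\ell/4}+6\eps\,2^\ell e^{-2\ell}$. Summing over $\ell$ proves (b).
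\end{proof}

The last lemma bounds the cost of collecting data for each regressor.

\begin{lemma}\label{lem:explore}
For $0\le\ell\le L$ and $0\le j\le m$,
\[
q_{\ell,j}\,\avg\sum_{a\in\calB_{\ell,j}}\big(M_\ell-f(a)\big)\le C\eps\sqrt{\ell+1}\;2^{-\ell/2-j/10}.
\]
\end{lemma}

\begin{proof}
Since $q_{\ell,j}K2^{-j/2}2^\ell=2^{-\ell/2-j/10}/10$, it suffices to show that
\begin{equation}\label{eq:explore}
\avg\sum_{a\in\calB_{\ell,j}}\big(M_\ell-f(a)\big)\le CK2^{-j/2}\,2^\ell\eps\sqrt{\ell+1}.
\end{equation}
For $\ell=L$, this holds because there are at most $2^{1-j}K$ terms, each at most $2\le4\cdot2^L\eps$.

Now let $\ell<L$. Every $a\in\calA_\ell$ passed the test at level $\ell+1$, and $M_\ell\le M_{\ell+1}$. Therefore $M_\ell-f(a)\le D+|n_{\ell+1,0}(a)|$, where
\[
D:=M_{\ell+1}-f(c_{\ell+1})+\tau_{\ell+1}+2\bar b_{\ell+1,0}+|n_{\ell+1,0}(c_{\ell+1})|\ge0 .
\]
Lemmas~\ref{lem:bias}, \ref{lem:noise} and~\ref{lem:champ}(a) give $\avg D\le C2^\ell\eps\sqrt{\ell+1}$. The set $\calB_{\ell,j}$ depends on $n_{\ell+1,0}$, so we use Cauchy--Schwarz to pass to a sum over all actions:
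\[
\sum_{a\in\calB_{\ell,j}}\big(M_\ell-f(a)\big)\le2^{1-j}KD+\Big(2^{1-j}K\sum_{a=1}^Kn_{\ell+1,0}(a)^2\Big)^{1/2}.
\]
For each fixed $a$, Lemma~\ref{lem:noise} gives $\E\,n_{\ell+1,0}(a)^2\le4^{\ell+1}\eps^2$. Jensen's inequality now yields \eqref{eq:explore}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:obl}}]
The regret of a round is $(M_L-M_0)+(M_0-f(a_t))$. We have $M_0\le M_\ell$ for every $\ell$, and $M_0\ge f(c_0)$. Averaging over $U_t$, the conditional expected regret of the round is therefore at most
\[
(M_L-M_0)+\big(M_0-f(c_0)\big)+\sum_{\ell=0}^L\sum_{j=0}^mq_{\ell,j}\sum_{a\in\calB_{\ell,j}}\big(M_\ell-f(a)\big).
\]
By Lemmas~\ref{lem:champ} and~\ref{lem:explore},
\[
\frac{\E R_T}{T}\le C\eps+C\eps\sum_{\ell\ge0}\sum_{j\ge0}\sqrt{\ell+1}\;2^{-\ell/2-j/10}\le C\eps .
\]
Since $\eps T=K^{1/4}T^{3/4}$, this is the upper bound. Fact~\ref{fact:lower} supplies the matching lower bound.
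\end{proof}

For completeness, we verify the known lower bound under Assumption~\ref{ass:main}.

\begin{proof}[\textbf{Proof of Fact~\ref{fact:lower}}]
We use the following result from the proof of Theorem~5.1 of \citet{auer2002exp}. Let $n\ge K\ge2$ and $\Delta:=\frac14\sqrt{K/n}$. Consider a $K$-armed Bernoulli bandit in which a uniformly random arm has mean $\frac12+\Delta$ and the others have mean $\frac12$. Then every algorithm has expected regret at least $\sqrt{Kn}/20$ over $n$ rounds.

Take $N:=\lfloor\sqrt{T/K}\rfloor$ and $n:=\lfloor T/N\rfloor$. Then $n\ge K$, $n\ge T/(2N)$ and $N\ge\frac12\sqrt{T/K}$. Let $e_0$ and $(e_{i,a})_{i\le N,a\le K}$ be orthonormal. In the $i$th block of $n$ rounds, offer the vectors $(e_0+e_{i,a})/\sqrt2$ for $a\in[K]$. Offer zero vectors in any remaining rounds. Draw $a^{(1)},\dots,a^{(N)}$ independently and uniformly from $[K]$, and use Bernoulli rewards with
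\[
\theta^\ast:=\frac{e_0}{\sqrt2}+\sqrt2\,\Delta\sum_{i=1}^Ne_{i,a^{(i)}},\qquad\|\theta^\ast\|^2=\frac12+\frac{NK}{8n}\le\frac12+\frac{N^2K}{4T}\le1 .
\]
The blocks are independent copies of the bandit above. The average regret is thus at least $N\sqrt{Kn}/20\ge\sqrt{NKT/2}/20\ge K^{1/4}T^{3/4}/40$, and some value of $\theta^\ast$ attains at least the average.
\end{proof}

\section{Technical Lemmas for Theorem~\ref{thm:adapt}}\label{app:adapt}

For Algorithm~\ref{alg:adapt}, define the width and the violation of action $a$ in round $t$ by
\[
w_t(a):=\kappa\|x_{t,a}\|_{\Lambda_{t-1}^{-1}},\qquad e_t(a):=\min\Big\{2,\ \big(|\ip{\theta_{t-1}-\theta^\ast}{x_{t,a}}|-w_t(a)\big)_+\Big\}.
\]

\begin{lemma}\label{lem:igw}
In every round,
\[
\max_af_t(a)-\sum_ap_t(a)f_t(a)\le\frac{3K}{\mu}+\sum_ap_t(a)\Big(\frac\mu2e_t(a)^2+2w_t(a)\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $t$. Let $a^\ast$ maximize $f$, and put $g(a):=\wt f(\wt a)-\wt f(a)\ge0$. Since $f(a)\in[-1,1]$, clipping can only move an estimate towards $f(a)$. Hence
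\[
f(a)-\wt f(a)\le e(a),\qquad\wt f(a)-f(a)\le2w(a)+e(a).
\]
The left side of the lemma is therefore at most
\[
\big(e(a^\ast)-g(a^\ast)\big)+\sum_ap(a)g(a)+\sum_ap(a)e(a)+2\sum_ap(a)w(a).
\]
We have $p(\wt a)\ge1/K$. Thus $1/p(a)\le K+\mu g(a)$ and $p(a)g(a)\le1/\mu$ for every $a$. In particular, the second term is at most $K/\mu$. For the first and third terms, use the inequality $e\le ze^2/4+1/z$ with $z=\mu p(a^\ast)$ and $z=\mu$ respectively:
\[
e(a^\ast)-g(a^\ast)\le\frac\mu4p(a^\ast)e(a^\ast)^2+\frac K\mu,\qquad\sum_ap(a)e(a)\le\frac\mu4\sum_ap(a)e(a)^2+\frac1\mu .
\]
Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adapt}}]
Let $\calF_{t-1}$ be generated by the first $t-1$ rounds, the $t$th menu and $a_t$. The played vectors then satisfy the hypotheses of Section~\ref{sec:bound}, with $1\le\lambda=\sqrt K\le\rho$. Sum Lemma~\ref{lem:igw} over $t$ and take expectations. Since $a_t\sim p_t$, we obtain
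\[
\E R_T\le\frac{3KT}{\mu}+\frac\mu2\,\E\sum_{t=1}^Te_t(a_t)^2+2\kappa\,\E\sum_{t=1}^T\sigma_t .
\]
The sum $\sum_te_t(a_t)^2$ never exceeds $4T$, and the bound of Theorem~\ref{thm:pred} fails with probability at most $1/T$. Using $\gamma_T(\rho)\le\rho$, $J+2\le C\iota$ and $\rho\ge\lambda\ge1$, we get
\[
\E\sum_{t=1}^Te_t(a_t)^2\le\frac{(J+2)^2(10\rho+8\iota)}{\lambda}+4\le\frac{C\iota^3\rho}{\sqrt K}.
\]
By Cauchy--Schwarz and Fact~\ref{fact:potential}, $\sum_t\sigma_t\le2\sqrt{T\gamma_T(\rho)}\le2\sqrt{\rho T}$. Also, $\kappa\le CK^{1/4}\iota^{3/2}$. With $\mu=K^{3/4}\sqrt{T/\rho}\;\iota^{-3/2}$, each of the three terms is at most $CK^{1/4}\sqrt{\rho T}\,\iota^{3/2}$. Since $\iota=\log(4T^2)\le4\log T$, the first claim follows.

For the second claim, note that $\gamma_T(\sqrt T)\le\sqrt T/2$, and that $\sqrt K\le\sqrt T$ when $K\le T$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exp}}]
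Fix an orthonormal basis $(\varphi_n)$ of $H$. Let $P$ and $Q$ be the laws of a sequence $g=(g_n)$ of independent Gaussians of variance $1/\rho$, with means $0$ and $\ip{\theta^\ast}{\varphi_n}$ respectively. Then $\mathrm{KL}(Q\|P)=\rho\|\theta^\ast\|^2/2\le\rho/2$. Put $g(x):=\sum_ng_n\ip{\varphi_n}{x}$ when this series converges, and $g(x):=0$ otherwise. For each fixed $x$, the law of $g(x)$ under $Q$ is Gaussian with mean $\ip{\theta^\ast}{x}$ and variance $\|x\|^2/\rho$.

Regard $g$ as an expert that recommends $\pi_t(g):=\arg\max_ag(x_{t,a})$. Write $z_a:=g(x_{t,a})-f_t(a)$, and let $a^\ast$ maximize $f_t$. For every menu,
\begin{equation}\label{eq:gauss}
f_t(a^\ast)-\E_{g\sim Q}f_t(\pi_t(g))\le\E_{g\sim Q}\big[\max_az_a-z_{a^\ast}\big]\le\sqrt{2\log(K)/\rho}.
\end{equation}
Run Exp4 \citep{auer2002exp} with prior $P$ and rate $\eta$. That is, draw $a_t$ from the law $p_t$ of $\pi_t(g)$ under $P_t$, where
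\[
P_t(dg)\propto\exp\Big(-\eta\sum_{s<t}\wh\ell_s(g)\Big)P(dg),\qquad\wh\ell_t(g):=\frac{(1-Y_t)\mathbf 1\{\pi_t(g)=a_t\}}{p_t(a_t)} .
\]
The standard inequality for exponential weights with nonnegative losses (see \citep{lattimore2020}) states that
\[
\sum_{t=1}^T\big(\E_{P_t}\wh\ell_t-\E_Q\wh\ell_t\big)\le\frac{\mathrm{KL}(Q\|P)}{\eta}+\frac\eta2\sum_{t=1}^T\E_{P_t}\wh\ell_t^{\,2}.
\]
Here $\E_{P_t}\wh\ell_t=1-Y_t$. Given the past and the current menu, $\E_{P_t}\wh\ell_t^{\,2}$ has mean at most $K$. Since $Q\ll P_t$, the conditional mean of $\E_Q\wh\ell_t$ is $1-\E_Qf_t(\pi_t(g))$. Taking expectations and adding \eqref{eq:gauss} gives
\[
\E R_T\le\frac{\rho}{2\eta}+\frac{\eta KT}{2}+T\sqrt{\frac{2\log K}{\rho}} .
\]
The choices $\eta=\sqrt{\rho/(KT)}$ and $\rho=\sqrt{2T\log(K)/K}$ yield the stated bound.
\end{proof}

\end{document}
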